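# COVERING ON A CONVEX SET UNDER 2-REGULARITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 5.1 of Arutyunov and Izmailov [SIAM J. Optim., 30 (2020), pp. 604–629] describes right-hand sides for which a smooth equation in Banach spaces remains solvable on a closed convex set near a possibly singular solution. It assumes 2-regularity in a feasible direction and a closed range condition. We give a short proof of this theorem, in full, from Baire's theorem and elementary calculus. The proof needs the second derivative only at the solution, and it works under a weaker regularity condition, in which the radial cone is enlarged by the line through the given direction. Theorem 5.2 of the same paper, which uses the closure of the enlarged cone, is false as stated: we give a counterexample on the cone of positive-semidefinite $2\times2$ matrices. We prove that theorem under the additional assumption that the enlarged cone is closed, or that its relative interior meets the null space of the derivative.

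**Key words.** constrained equation, covering, 2-regularity, Robinson's condition, radial cone

**AMS subject classifications.** 47J05, 47J07, 49J53

## 1. Introduction.

Let $X$ and $Y$ be real Banach spaces, let $M\subset X$ be closed and convex, and let $\bar x$ solve

$$F(x)=0,\quad x\in M, \tag{1.1}$$

where $F:X\to Y$ is smooth. We ask for which small $y$ the equation $F(x)=y$ has a solution in $M$ near $\bar x$. By Robinson's stability theorem [9], all small $y$ qualify if $0\in\operatorname{int}F'(\bar x)(M-\bar x)$. When this condition fails, the second derivative may supply the missing directions, and 2-regularity conditions make this precise.

The unconstrained case was studied by Avakov [5], and the case of a conical $M$ by Arutyunov [1]. An implicit function theorem on convex sets was announced in [12]. For conical sets in finite dimensions, Arutyunov and Izmailov [3] found a weaker regularity condition that still suffices. In [4] they turned to arbitrary closed convex sets in Banach spaces and stated two covering theorems with a common conclusion: Theorem 5.1, under 2-regularity, and Theorem 5.2, under "weak 2-regularity" for sets with nonempty relative interior.

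The proof of [4, Theorem 5.1] passes to a quotient space, applies a corollary of the Robinson–Ursescu theorem to three different mappings, and ends with a coincidence point theorem from [2]. To relax the regularity condition, [4] also develops inner approximations of tangent cones.

None of these tools is used below. We prove a single statement, Theorem 3.1, which contains [4, Theorem 5.1] and assumes only the weaker regularity condition of [3]. Three observations make the proof short. First, the regularity condition says that a certain linear image of a convex set is absorbing, and Baire's theorem applies to this directly. Second, corrections drawn from one fixed convex set with summable weights remain feasible, so no covering estimates at moving points are required. Third, for $\bar x=0$ and a direction $h$, the weaker condition is handled just by using the set $2M-h$ in place of $M$.

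The form in which we seek the solution is taken from [4]. Rescaling a degenerate equation into a regular one is also an established device; see [10] for a recent higher-order use with finite-dimensional targets. Our one lemma is a version of Robinson's theorem and is not claimed to be new. We prove it in full.

Section 2 contains notation and the lemma, and section 3 the covering theorem. Section 4 shows that [4, Theorem 5.2] is false as stated and gives valid versions of it.

## 2. Preliminaries.

We write $B(x,r)$ for a closed ball and $\operatorname{cl}$ for closure, and we put $\operatorname{cone}S=\{ts\mid t\ge0,\ s\in S\}$. The relative interior $\operatorname{ri}S$ is the interior of $S$ in its closed affine hull. Further,

$$\operatorname{Sp}M=\operatorname{span}(M-\bar x),\qquad R_M(\bar x)=\operatorname{cone}(M-\bar x).$$

For $h\in M-\bar x$ we set

$$K_h=R_M(\bar x)+\mathbb Rh.$$

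This is the radial cone to $R_M(\bar x)$ at $h$. In the notation of [4], $K_h=R_{R_M(\bar x)}(h)$ and $\operatorname{cl}K_h=T_{R_M(\bar x)}(h)$.

The proof of the next lemma joins the iteration of Graves [6] to the convex series argument familiar from open mapping theorems [7, 8, 11].

LEMMA 2.1. *Let $T:Z\to Y$ be a continuous linear operator between Banach spaces, and let $C\subset Z$ be a closed convex set with $0\in C$ and $\operatorname{cone}TC=Y$.*

*Then there is $\varepsilon>0$ with the following property. If $\rho\in(0,1]$, and $G:Z\to Y$ is differentiable at each point of $B(0,\rho)$ and satisfies*

$$\|G(0)\|\le\varepsilon\rho,\qquad \|G'(z)-T\|\le\varepsilon\quad\forall\,z\in B(0,\rho),$$

*then $G$ has a zero in $C\cap B(0,\rho)$.*

*Proof.* Put $D=C\cap B(0,1)$ and $S=\operatorname{cl}TD$. Since $\operatorname{cone}D=\operatorname{cone}C$, the positive integer multiples of the closed convex symmetric set $S\cap(-S)$ cover $Y$. By Baire's theorem this set has an interior point, and therefore it contains a ball $B(0,4\varepsilon)$ with $\varepsilon>0$.

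Let $\rho_k=2^{-k}\rho$. Starting from $z^0=0$, we construct points satisfying

$$z^k\in(\rho-\rho_k)D,\qquad\|G(z^k)\|\le2\varepsilon\rho_k. \tag{2.1}$$

Given $z^k$, we have $-G(z^k)/\rho_{k+1}\in B(0,4\varepsilon)\subset\operatorname{cl}TD$. Hence there is $d\in D$ with

$$\|G(z^k)+\rho_{k+1}Td\|\le\varepsilon\rho_{k+1}.$$

Set $z^{k+1}=z^k+\rho_{k+1}d$. This point lies in $(\rho-\rho_{k+1})D$ by convexity, and the mean-value theorem gives

$$\|G(z^{k+1})-G(z^k)-\rho_{k+1}Td\|\le\varepsilon\rho_{k+1}.$$

Adding the two estimates yields (2.1) for $k+1$. Since $\|z^{k+1}-z^k\|\le\rho_{k+1}$, the sequence converges to a point of $\rho D\subset C\cap B(0,\rho)$, and $G$ vanishes there by (2.1). ∎

## 3. Main result.

Put $L=F'(\bar x)\operatorname{Sp}M$. As in [4, (5.3)–(5.5)], let $\mathcal Y_{h,a,b,\theta,\delta}(t)$ be the set of all points

$$y=t\bigl(F'(\bar x)h+y^1\bigr)+t^2\Bigl(\tfrac12F''(\bar x)[h,h]+a+y^2\Bigr) \tag{3.1}$$

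with $y^1\in B(0,\theta)\cap L\cap\operatorname{cone}B(b,\delta)$ and $y^2\in B(0,\theta)$.

THEOREM 3.1. *Let $F$ be Fréchet differentiable near a solution $\bar x$ of (1.1) and twice Fréchet differentiable at $\bar x$. Let $L$ be closed, and let $h\in M-\bar x$ satisfy*

$$L+F''(\bar x)[h,\ \ker F'(\bar x)\cap K_h]=Y. \tag{3.2}$$

*Then, given $a,b\in\operatorname{ri}F'(\bar x)(M-\bar x)$ and $\Delta>0$, one can find $\theta,\delta,t_0>0$ such that*

$$\mathcal Y_{h,a,b,\theta,\delta}(t)\subset F\bigl(M\cap(\bar x+tB(h,\Delta))\bigr)\quad\forall\,t\in[0,t_0]. \tag{3.3}$$

*In particular, if $\|h\|<1$, they can be chosen so that*

$$\mathcal Y_{h,a,b,\theta,\delta}(t)\subset F\bigl(B(\bar x,t)\cap M\cap(\bar x+\operatorname{cone}B(h,\Delta))\bigr)\quad\forall\,t\in[0,t_0]. \tag{3.4}$$

The 2-regularity assumed in [4, Theorem 5.1] is (3.2) with the smaller cone $R_M(\bar x)$ in place of $K_h$, and the conclusion there is (3.4). That theorem is therefore a special case. (In [4] a conic hull need not contain $0$. By (3.3), this matters only at $t=0$, where the origin has to be included.) Condition (3.2) is strictly weaker than 2-regularity, as is seen from $F(x)=x^2$, $M=\mathbb R_+$, $\bar x=0$, $h=1/2$.

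*Proof.* Inclusion (3.4) follows from (3.3) with $\Delta$ replaced by $\min\{\Delta,1-\|h\|\}$, and (3.3) is trivial for $t=0$. We prove (3.3) for $t>0$.

Assume that $\bar x=0$, and write $A=F'(0)$ and $Q=F''(0)$. Choose $p,q\in M$ with $Ap=a$ and $Aq=b$. Since $a$ and $b$ are interior points of $AM$ in $L$,

$$\operatorname{cone}A(M-p)=\operatorname{cone}A(M-q)=L. \tag{3.5}$$

*Step 1: a preimage of $y^1$.* Apply Lemma 2.1 to the operator $A:A^{-1}(L)\to L$ and the set $M-q$, with $\rho=1$ and the affine mappings $z\mapsto A(q+z)-b'$, $b'\in L$. This gives $\delta>0$ such that

$$B(b,\delta)\cap L\subset A(M\cap B(q,1)).$$

If $b\ne0$, decrease $\delta$ so that $\delta\le\|b\|/2$. Every nonzero $y^1\in L\cap\operatorname{cone}B(b,\delta)$ can then be written as $sb'$ with $s>0$, $b'\in B(b,\delta)\cap L$, and $\|b'\|\ge\delta$; when $b=0$, this is arranged by rescaling $b'$. If $\|y^1\|\le\delta$, then $s\le\|y^1\|/\delta\le1$. Multiplying a preimage of $b'$ in $M\cap B(q,1)$ by $s$, we get

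$$u\in M,\qquad Au=y^1,\qquad\|u\|\le(1+\|q\|)\|y^1\|/\delta. \tag{3.6}$$

For $y^1=0$ take $u=0$.

*Step 2: rescaling.* For $t\in(0,1/4]$ and $u\in M$, we seek a solution in the form $x=t\xi$, where

$$\xi=h+w+u+t(p+v),\qquad z=(v,w)\in C:=(M-p)\times\bigl(\ker A\cap(2M-h)\bigr).$$

Every such $x$ lies in $M$. Indeed,

$$x=2t\,\frac{h+w}2+t\,u+t^2(p+v)$$

is a nonnegative combination of points of $M$ with total weight $3t+t^2\le1$, and $0\in M$.

Put $H_t(\xi)=t^{-2}(F(t\xi)-tA\xi)$. The expansions $F(x)=Ax+\frac12Q[x,x]+o(\|x\|^2)$ and $F'(x)=A+Q[x,\cdot]+o(\|x\|)$ show that

$$H_t(\xi)\to\tfrac12Q[h,h],\qquad H_t'(\xi)\to Q[h,\cdot]\qquad\text{as }t\to0+,\ \xi\to h. \tag{3.7}$$

For $z\in C$ we have $Aw=0$, so $F(x)=t(Ah+Au)+t^2(a+Av+H_t(\xi))$. Thus, when $Au=y^1$, the value $F(x)$ is the point (3.1) exactly when

$$G(z):=Av+H_t\bigl(h+w+u+t(p+v)\bigr)-\tfrac12Q[h,h]-y^2=0.$$

We regard $G$ as a mapping on $X\times X$ with parameters $t$, $u$, and $y^2$.

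*Step 3: solving $G(z)=0$.* Let $T(v,w)=Av+Q[h,w]$. The convex set $2M-h$ contains $h$, $-h$, and $M$, because $h$, $0$, and $(M+h)/2$ lie in $M$. Hence $\operatorname{cone}(2M-h)\supset K_h$. Both factors of $C$ are closed, convex, and contain $0$, so $\operatorname{cone}C$ is the product of their conic hulls. Now (3.5) and (3.2) give $\operatorname{cone}TC=Y$. Let $\varepsilon$ be provided by Lemma 2.1.

We have $G'(z)(v',w')=Av'+H_t'(\xi)(w'+tv')$. By (3.7), there is $\rho\in(0,1/4]$ such that $G'(z)$ exists and

$$\|G'(z)-T\|\le\varepsilon,\quad\|\xi-h\|\le\Delta\qquad\text{whenever } t,\ \|u\|,\ \|z\|\le\rho.$$

With $\rho$ fixed, (3.7) also gives $t_0\in(0,\rho]$ such that

$$\|G(0)\|\le\varepsilon\rho\qquad\text{whenever } t,\ \|u\|,\ \|y^2\|\le t_0.$$

Set $\theta=t_0\min\{1,\ \delta/(1+\|q\|)\}$. Let $t\in(0,t_0]$, and let $y\in\mathcal Y_{h,a,b,\theta,\delta}(t)$ be written as in (3.1). Then $\|y^1\|\le\delta$, $\|y^2\|\le t_0$, and the point $u$ in (3.6) satisfies $\|u\|\le t_0$. Lemma 2.1 yields a zero of $G$ in $C\cap B(0,\rho)$. By Step 2, the corresponding point $x=t\xi$ belongs to $M\cap tB(h,\Delta)$ and satisfies $F(x)=y$. ∎

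## 4. Weak 2-regularity: a counterexample and some particular cases.

Weak 2-regularity, as defined in [4, (5.26)], is the condition

$$L+F''(\bar x)[h,\ \ker F'(\bar x)\cap\operatorname{cl}K_h]=Y. \tag{4.1}$$

Theorem 5.2 of [4] asserts that (4.1) can replace 2-regularity in [4, Theorem 5.1] whenever $\operatorname{ri}M\neq\emptyset$. This fails even for a quadratic mapping on a cone in $\mathbb R^3$.

*Example* 4.1. Let $X=\mathbb R^3$ and $Y=\mathbb R^2$, with Euclidean norms, and let

$$M=\{x\mid x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\},\qquad F(x)=(x_1,\ x_2x_3).$$

Thus $M$ is the cone of positive-semidefinite $2\times2$ matrices, and $\operatorname{int}M\ne\emptyset$. Take $\bar x=0$ and $h=(0,0,1/2)\in M$. Then

$$L=\mathbb R\times\{0\},\qquad\ker F'(0)=\{x\mid x_1=0\},\qquad F''(0)[h,x]=(0,\ x_2/2),$$

and $K_h=\{x\mid x_1>0\}\cup\mathbb Rh$. The closure of $K_h$ contains $\ker F'(0)$, so (4.1) holds, and all the hypotheses of [4, Theorem 5.2] are met.

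Take $a=b=(1,0)\in\operatorname{ri}F'(0)M$. Since $F'(0)h=0$ and $F''(0)[h,h]=0$, the set $\mathcal Y_{h,a,b,\theta,\delta}(t)$ contains $t^2(1,\theta)$ for all $\theta,\delta>0$. If this point equals $F(x)$ for some $x\in M\cap B(0,t)$, then $x_1=t^2$ and

$$\theta^2t^4=x_2^2x_3^2\le x_1x_3^3\le t^5.$$

This is impossible for $0<t<\theta^2$. Hence (3.4) fails for every choice of $\theta$, $\delta$, and $t_0$.

The gap in [4] is the passage from (5.28) to (5.29)–(5.30). Corollary 4.2 of that paper concerns the image of a tangent cone, but it is applied to the image of the intersection of a tangent cone with $\ker F'(\bar x)$. Feasible directions need not be dense in this intersection. In the example, $\ker F'(0)\cap\operatorname{cl}K_h$ is a plane, whereas $\ker F'(0)\cap K_h$ is a line.

The assertion can be restored either by an additional assumption on $K_h$ or by an arbitrarily small change of the direction.

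PROPOSITION 4.1. *Let the assumptions of Theorem 3.1 hold, with (4.1) in place of (3.2).*

(i) *If $K_h$ is closed (for instance, if $M$ is polyhedral), or if $\ker F'(\bar x)\cap\operatorname{ri}K_h\neq\emptyset$, then the conclusion of Theorem 3.1 holds.*

(ii) *If $\operatorname{ri}M\ne\emptyset$, then that conclusion holds with $h$ replaced by any $\widetilde h\in\operatorname{ri}(M-\bar x)$ close enough to $h$, with constants depending on $\widetilde h$. Every neighborhood of $h$ contains such points.*

*Proof.* Let $\bar x=0$, and let $A$ and $Q$ be as above. In each case we verify (3.2).

(i) If $K_h$ is closed, then (4.1) is (3.2). Now let $e\in\ker A\cap\operatorname{ri}K_h$. We have $e+\operatorname{cl}K_h\subset K_h$: for $w\in\operatorname{cl}K_h$ and $w'\in K_h$ close to $w$, both $e+(w-w')$ and $w'$ lie in the convex cone $K_h$. Given $y\in Y$, use (4.1) to write $y-Q[h,e]=l+Q[h,w]$ with $l\in L$ and $w\in\ker A\cap\operatorname{cl}K_h$. Then $y=l+Q[h,e+w]$, where $e+w\in\ker A\cap K_h$.

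(ii) The subspace $X_0=\operatorname{Sp}M$ has an interior point relative to its closure, so it is closed and contains $\operatorname{cl}K_h$. By (4.1), the operator $(v,w)\mapsto Av+Q[h,w]$ maps $X_0\times(\ker A\cap X_0)$ onto $Y$. Surjective operators between Banach spaces form an open set, so the same is true for all $\widetilde h$ near $h$. If also $\widetilde h\in\operatorname{ri}M$, then $K_{\widetilde h}=X_0$, and this surjectivity is (3.2) for $\widetilde h$. Finally, $(1-s)h+sm\in\operatorname{ri}M$ for all $m\in\operatorname{ri}M$ and $s\in(0,1]$. ∎
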